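\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\zbar}{\overline{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Efficiency at every $\alpha$ from unbiased real histories\\
in a market with asymmetric information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asset market of Berg et al.\ is inefficient when the number
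$\alpha$ of randomly drawn states per trader exceeds a critical value.
De Martino and Galla proposed replacing these states by the market's own
recent history. We prove that this removes the inefficient phase, for
learning rates $\Gamma<2$ and unbiased one-bit records of excess returns
or price changes. If the thermodynamic limit is taken before the limit
of long times, mispricing vanishes for every $\alpha$, for na\"\i ve and
for sophisticated agents, however weakly the record is coupled to the
market. The theorem covers the noisy sign record with a matching
saturating payoff, and the original linear payoff with a record that
carries its overflow forward. We obtain efficiency in the opposite order
of limits in two cases: a tick record of prices, and any unbiased record
of excess returns when na\"\i ve agents may sell short and slowly forget.
For records of excess returns and $\alpha>1$, the approach to efficiency
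is no faster than a power of $1/\log N$.
\end{abstract}

\section{Introduction}

Most solvable agent-based markets rest on one simplification. The state
to which agents react ought to summarise the past of the market, but it
is instead drawn at random in every round. For the Minority Game (MG)
\cite{CZ} this replacement was suggested by Cavagna \cite{Cav}. Later
studies found that real histories change the state frequencies and the
values of the order parameters, while the efficient and the inefficient
phase both survive \cite{CM,Coolen}. Challet and Marsili \cite{CM}
attributed the corrections to a smaller effective number of states.
Patzelt and Pawelzik \cite{PP} saw a related effect in simulations of a
wealth-driven market, whose agents adapt to only some of the histories
at any one time.

The same simplification is made in the market with private information
of Berg, Marsili, Rustichini and Zecchina \cite{Berg}, and in its
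dynamical solution by De Martino and Galla \cite{DG}. In this model $N$
traders each receive one bit about a state that takes $\alpha N$ values.
Price takers bring prices into line with returns only below a critical
value $\alpha_c$, and traders who allow for their market impact never do.
The paper \cite{DG} closes by proposing to let the state encode the last
$M$ prices, or the last $M$ differences between returns and prices. We
know of no analysis of that model. Rigorous mean-field theories of
on-line learning such as \cite{FW} assume that examples are sampled
independently of the learner, and so do not apply to it.

The purpose of this paper is to show that real histories have a far
stronger effect here than in the MG. For $\Gamma<2$ and for the unbiased
records defined below, the inefficient phase is absent in the limit
studied in \cite{DG}. This holds for both proposed encodings and for any
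non-zero coupling between the market and the record.

The cause is a feature which distinguishes this market from the MG. Its
agents collectively hold the mean price at the mean return, a
self-generated constraint noted in \cite{DG}. Partial sums of excess
returns therefore stay bounded in probability, and a record of them
fluctuates less than a fair coin does. Such a record can spell out only
a vanishing fraction of the $2^M$ histories, and the agents can price
that many states correctly. The difficulty is that agents also learn to
offset these correlations, so that the law of the record is not known
explicitly. We use an ergodic argument to show that the offset cannot be
complete as long as new states keep appearing.

\section{Model definitions}

We take $\Omega=2^M$ states $\omega\in\{-1,1\}^M$ and let $N\to\infty$
with $\Omega/N\to\alpha\in(0,\infty)$. The quenched disorder is that of
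\cite{Berg,DG}. The return is $R^\omega=\Rbar+\Rt^\omega/\sqrt N$, where
$\Rbar>0$ and $\Rt^\omega$ is a centred Gaussian of variance
$\lambda^2>0$. Trader $i$ observes a uniform random sign $k_i^\omega$.
All these variables are independent. We write $k^\omega$ for the rows of
the $\Omega\times N$ matrix $\sK=(k_i^\omega)$.

In round $t$, trader $i$ has propensities $u_{i\sigma}(t)$,
$\sigma=\pm1$, and invests $z_{i\sigma}(t)=\max\{u_{i\sigma}(t),0\}$ on
seeing the signal $\sigma$. We collect these in vectors
$u_t,z_t\in\RR^{2N}$. The price in state $\omega$ is
$p^\omega=N^{-1}\sum_i z_{i,k_i^\omega}$. Let $\zbar$ have all entries
equal to $\Rbar$, and define unit vectors
$v^\omega_{i\sigma}=\delta_{\sigma,k_i^\omega}/\sqrt N$. The re-scaled
price is
\be\label{price}
P_t(\omega)=\sqrt N\,(p^\omega-\Rbar)=v^\omega\cdot(z_t-\zbar)
=m_t+\frac{k^\omega\cdot y_t}{\sqrt N},
\ee
where $y_i=(z_{i+}-z_{i-})/2$ and
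$m=\sum_{i,\sigma}(z_{i\sigma}-\Rbar)/(2\sqrt N)$. We call $m$ the mean
price. If $\omega_t$ is the current state, we put $P_t=P_t(\omega_t)$ and
define the excess return $x_t=\Rt^{\omega_t}-P_t$. Agents learn by the
rule
\be\label{update}
u_{i\sigma}(t+1)=u_{i\sigma}(t)+\Gamma\,\delta_{\sigma,k_i^{\omega_t}}
\left[\frac{g(x_t)}{\sqrt N}-\frac{\eta}{N}z_{i\sigma}(t)\right].
\ee
Here $0<\Gamma<2$ is the learning rate and $\eta\ge0$ is the impact
correction. The payoff function $g$ is odd, strictly increasing and
$1$-Lipschitz, so that $g(x)^2\le xg(x)$. We abbreviate $g_t=g(x_t)$. For
$g(x)=x$, equation \eqref{update} is the on-line rule of \cite{Berg,DG}.

The state is the string of the last $M$ recorded bits,
$\omega_t=(b_{t-1},\dots,b_{t-M})$. Given a coupling $\kappa>0$, the
quantity to be recorded is
\[
h_t=\kappa g_t\quad\text{(return record)}\qquad\text{or}\qquad
h_t=\kappa(P_t-P_{t-1})\quad\text{(price record)},
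\]
with $P_{-1}=0$. Fix a non-decreasing function $\Psi:\RR\to[-1,1]$ with
$x\Psi(x)>0$ for $x\ne0$. An \emph{unbiased record} is generated by
\be\label{record}
\beta_t=\Psi(c_t+h_t),\qquad b_t=\sgn(\beta_t-U_t),\qquad
c_{t+1}=c_t+h_t-\beta_t,
\ee
where $c_0=0$ and the $U_t$ are independent and uniform on $[-1,1]$.
Thus $b_t$ has conditional mean $\beta_t$. The part of $h_t$ which this
mean fails to express is carried forward in $c_t$, as in sigma--delta
quantisation \cite{DD}. We have three examples in mind.
\begin{itemize}
\item \emph{Noisy signs.} Let $b_t=\sgn(x_t+\zeta_t)$, where the
$\zeta_t$ are independent with a symmetric, bounded, positive density.
This is the record used for the MG in \cite{Coolen}. It is unbiased, with
$c_t\equiv0$, when the payoff matches the noise: take
$\Psi(x)=\max\{-1,\min\{x,1\}\}$ and $\kappa g(x)=\E\sgn(x+\zeta)$, with
$\kappa$ the Lipschitz constant of the right-hand side. Logistic noise
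gives $g(x)=\kappa^{-1}\tanh\kappa x$.
\item \emph{Linear payoffs.} With $g(x)=x$ and the same $\Psi$, one has
$b_t=\sgn(\kappa x_t+c_t-U_t)$. The carry holds only the overflow from
rounds with $|x_t|>1/\kappa$.
\item \emph{Ticks.} With the price record and $\Psi=\sgn$, $\Psi(0)=1$,
the bits are the moves of a quote which in every round steps one tick
towards the clearing price.
\end{itemize}

Inefficiency will be measured by
\[
\cE_T=\frac1T\sum_{t<T}x_tg(x_t).
\]
For linear payoffs this is the mean square mispricing. The quantity
$\alpha\cE_T$ then bounds the order parameter $H$ of \cite{DG}, with
states weighted by their frequencies. We also use
\[
D(u)=\tfrac12|u_+-\zbar|^2+\zbar\cdot u_-,
\]
where $u_\pm\ge0$ are the positive and negative parts of $u$. It bounds
the use that agents make of their signals, since $|y_t|^2\le D(u_t)$.

Our main result concerns the time scale $t=\tau N$ of the generating
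functional theory. Throughout, all model parameters are fixed as
$N\to\infty$, with $0<\Gamma<2$ and $\kappa>0$.

\begin{theorem}\label{main}
Consider any unbiased return record or price record, any $\alpha>0$ and
any $\eta\ge0$. Let the initial conditions be deterministic with
$|u_0|^2=O(N)$. Fix $\tau>0$ and put $T=\lfloor\tau N\rfloor$. Then, in
probability, only $o(N)$ distinct states occur before time $T$, and
\be\label{mainbound}
\max_{t\le T}\Big[D(u_t)+\frac{\Gamma(2-\Gamma)}4\sum_{s<t}x_sg(x_s)\Big]
\le D(u_0)+o(N).
\ee
In particular $\cE_T\le C/\tau+o(1)$, with $C$ independent of $\tau$. If
$u_0=\zbar$, then $\cE_T$ and $|y_T|^2/N$ tend to zero for every $\tau$.
\end{theorem}

The theorem is false at $\kappa=0$ when $\Psi(0)=0$. The bits are then
fair, two different windows coincide with probability $2^{-M}$, and of
order $N$ states are visited.

The second result shows, in two cases, that efficiency persists when the
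long-time limit is taken first. Let $\cE_\infty$ be the supremum over
$(u_0,\omega_0)$ of $\limsup_{T\to\infty}\E[\cE_T\mid\text{disorder}]$.

\begin{theorem}\label{steady}
For every $\alpha>0$ one has $\cE_\infty\to0$ in probability as
$N\to\infty$ in each of the following cases.
\begin{itemize}
\item[(a)] The rule \eqref{update} with any $\eta\ge0$, and an unbiased
price record with $\inf|\Psi|>0$, such as the tick record.
\item[(b)] Any unbiased return record, and na\"\i ve agents who may sell
short and who forget at an arbitrarily small fixed rate $\nu>0$:
\be\label{linear}
z_t=u_t,\qquad
u_{t+1}-\zbar=(1-\nu/N)\,(u_t-\zbar+\Gamma g_tv^{\omega_t}).
\ee
\end{itemize}
\end{theorem}

The last result shows that the histories are responsible for this, and
that the limit can be approached only slowly. We say that an event holds
\emph{with high probability} if its probability tends to one.

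\begin{theorem}\label{lower}
Let $\alpha>1$. There is $c>0$ such that the following hold with high
probability over the disorder.
\begin{itemize}
\item[(a)] If the states are drawn independently and uniformly, then
$\E[\cE_T\mid\text{disorder}]\ge c$ for all $T$, under either
\eqref{update} or \eqref{linear}.
\item[(b)] For a return record,
$\E[\cE_T\mid\text{disorder}]\ge c/(\log N)^2$ in the setting of
Theorem~\ref{main}, and $\cE_\infty\ge c/(\log N)^2$ in that of
Theorem~\ref{steady}(b).
\end{itemize}
\end{theorem}

Below, $C$ and $c$ denote positive constants independent of $N$, and
$|\cdot|_p$ is the $\ell^p$ norm. We use freely the following standard
bounds \cite{Ver}, which hold with high probability:
\be\label{standard}
\|\sK\|\le C\sqrt N,\qquad |\Rt|^2\le CN,\qquad
\max_{\omega\ne\omega'}|k^\omega\cdot k^{\omega'}|\le N^{2/3}.
\ee

\section{Analysis of the dynamics}

\subsection{Pricing a small set of states}

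We first show that any sufficiently small set of states can be priced
exactly by investments close to $\zbar$. This is a variant of Kashin's
representation \cite{LV}.

\begin{lemma}\label{fit}
For every $0<\epsilon\le\Rbar/2$ there are $\delta,K>0$ such that the
following holds with high probability. For every set $F$ of at most
$\delta N$ states there is $z^*$ with $|z^*-\zbar|_\infty\le\epsilon$
whose mispricing $x^*(\omega)=\Rt^\omega-v^\omega\cdot(z^*-\zbar)$
vanishes on $F$ and satisfies $|x^*|_\infty\le K$.
\end{lemma}

\begin{proof}
We look for $z^*_{i\sigma}=\Rbar+\sigma y_i$ with
$|y|_\infty\le\epsilon$. By separation of convex sets it is enough to
prove, for all $w\in\RR^\Omega$, that
\be\label{dual}
w\cdot\Rt\le\epsilon\,|\sK^Tw|_1/\sqrt N+K|w_{F^c}|_1.
\ee
For a fixed unit vector $w$, the $N$ variables $|(\sK^Tw)_i|$ are
independent, with second moment one and mean at least $3^{-1/2}$. Hence
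$\Prob(|\sK^Tw|_1\le N/2)\le e^{-cN}$. By \eqref{standard} the map
$w\mapsto|\sK^Tw|_1$ is $CN$-Lipschitz. The unit vectors with at most
$3\delta N$ non-zero entries have a $1/(4C)$-net of size at most
$e^{cN/2}$ if $\delta$ is small. For small $\delta$ we therefore have,
with high probability,
\[
|\sK^Tw_S|_1\ge N|w_S|/4,\qquad |\Rt_S|\le\epsilon\sqrt N/4
\qquad\text{for all $w$ and all }|S|\le3\delta N.
\]
The second bound follows from the law of large numbers for the truncated
squares of $\Rt^\omega$.

Given $w$, let $S$ consist of $F$ and the positions of the
$\lceil\delta N\rceil$ largest values of $|w_\omega|$ outside $F$. Then
$|w_{S^c}|\le|w_{F^c}|_1/\sqrt{\delta N}$, and
$N|w_S|/4\le|\sK^Tw|_1+CN|w_{S^c}|$. Consequently
\[
w\cdot\Rt\le|w_S||\Rt_S|+|w_{S^c}||\Rt|
\le\epsilon\,|\sK^Tw|_1/\sqrt N+C\sqrt N|w_{S^c}|.
\]
This gives \eqref{dual} with $K=C/\sqrt\delta$.
\end{proof}

Next we compare the agents with $z^*$ along an arbitrary sequence of
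states. Inequalities of this kind are familiar from on-line regression
\cite{CLW} and from the sparse Kaczmarz method \cite{SL}. Put
$c_\Gamma=\Gamma(2-\Gamma)/4$ and
\[
D^*(u)=\tfrac12|u_+-z^*|^2+z^*\cdot u_-
=\tfrac12|u_+|^2-z^*\cdot u+\tfrac12|z^*|^2.
\]
The two expressions show, respectively, that
\be\label{compare}
D\le C(N+D^*),\qquad |D^*-D|\le C\epsilon(N+D).
\ee

\begin{lemma}\label{descent}
Let $z^*$ be as in Lemma~\ref{fit}. For large $N$, every step of
\eqref{update} satisfies
\[
D^*(u_{t+1})-D^*(u_t)\le-c_\Gamma x_tg_t+\Gamma g_tx^*(\omega_t)
+\tfrac12\Gamma\eta\epsilon^2+C(1+K)/\sqrt N.
\]
\end{lemma}

\begin{proof}
The gradient $u_+-z^*$ of $D^*$ is $1$-Lipschitz. The left-hand side is
therefore at most $(z_t-z^*)\cdot\Delta+|\Delta|^2/2$, where
$\Delta=u_{t+1}-u_t$. Let $e\in\RR^N$ be the restriction of $z_t-z^*$ to
the coordinates $(i,k_i^{\omega_t})$, and write $x^*=x^*(\omega_t)$. Then
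$\sum_ie_i=\sqrt N(x^*-x_t)$. On these coordinates
$z_t=e+(z^*-\Rbar)+\Rbar$, so that
\[
(z_t-z^*)\cdot\Delta\le\Gamma g_t(x^*-x_t)-\frac{\Gamma\eta}{2N}|e|^2
+\frac{\Gamma\eta\epsilon^2}2+\frac{\Gamma\eta\Rbar}{\sqrt N}(K+|x_t|).
\]
Moreover,
\[
|\Delta|^2\le(1+N^{-1/2})\Gamma^2g_t^2
+(1+N^{1/2})(\Gamma\eta/N)^2(2|e|^2+CN).
\]
For large $N$ the terms in $|e|^2$ have a non-positive sum. The claim
follows from $g_t^2\le x_tg_t$ and $|x_t|\le1+x_tg_t/g(1)$.
\end{proof}

Take $F=\emptyset$ and $\epsilon=\Rbar/2$, and use
$\Gamma K|g_t|\le c_\Gamma x_tg_t/2+C$. Summation then shows that with
high probability, for every trajectory and every $t$,
\be\label{apriori}
D(u_t)+\sum_{s<t}x_sg_s\le C\,[D(u_0)+N+t].
\ee

\subsection{The local limit process}

We now observe the market around a typical time. Consider a sequence of
markets with $N\to\infty$ and horizons $T\to\infty$. The disorder may be
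either fixed or averaged over. Some rounds are singled out by flags
$f_t\in\{0,1\}$, which may depend on the whole trajectory. We assume that
with high probability
\be\label{flags}
\max_\omega\sum_{t<T}f_t\,\delta_{\omega_t,\omega}\le\frac{CT}N,\qquad
\cE_T\le C,\qquad|\Rt|^2\le CN.
\ee

Let $Z_t$ list the variables
$f_t,b_t,\beta_t,c_t,h_t,x_t,P_t,m_t,\Rt_t=\Rt^{\omega_t}$ and the
indicators $\one(\omega_t=\omega_{t-j})$, $j\ge1$. We allow countably
many further entries, and regard all entries as points of the compact
space $[-\infty,\infty]$. Draw $t$ uniformly from $\{0,\dots,T-1\}$, and
define $Z$ arbitrarily outside this range. Along a subsequence,
$(Z_{t+s})_{s\in\mathbb Z}$ converges in law to a stationary process. We
call it a \emph{local limit} and denote its entries by the same letters.
By Skorokhod's representation the convergence may be treated as almost
sure. Let $\cI$ be the invariant $\sigma$-field, and put
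\[
A=\{f_s=1\text{ for some }s\}\in\cI.
\]

\begin{proposition}\label{local}
Assume \eqref{flags}. Any local limit has the following properties almost
surely on $A$.
\begin{itemize}
\item[(a)] The variables $x_s,\Rt_s,P_s,h_s,c_s$ are finite, and no state
is repeated, in the sense that all the indicators above vanish.
\item[(b)] Suppose that $h_s=W_{s+1}-W_s$ on $A$, where $W$ is jointly
stationary with $Z$ and finite on $A$. Then $\beta_s=h_s=0$ for all $s$.
\end{itemize}
\end{proposition}

\begin{proof}
We may suppose that $\Prob(A)>0$. Exactly $2^{M-L}$ states have a given
word $w$ as their $L$ most recent bits. By \eqref{flags}, the limit thus
satisfies
\[
\Prob\big(f_0=1,\ (b_{-1},\dots,b_{-L})=w\big)\le C2^{-L}
\]
for all $L$ and $w$. On $\{f_0=1\}$ the law of the past bits is therefore
absolutely continuous with respect to fair coin tossing, and every word
occurs in the past with its fair frequency. These frequencies are shift
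invariant, so the same holds on $A$. By the ergodic theorem, the bits are
independent and fair on $A$, conditionally on $\cI$. A repetition
$\omega_t=\omega_{t-j}$ forces $b_r=b_{r-j}$ for $t-M\le r<t$. In the
limit this would make the past periodic, which does not happen on $A$.

The variables $x_s$ are finite because $\cE_T\le C$. At most $CN/a^2$
states have $|\Rt^\omega|>a$, and $\omega_{t+s}$ leaves at most $2^{|s|}$
possibilities for $\omega_t$. Hence
$\Prob(f_0=1,|\Rt_s|>a)\le C2^{|s|}/a^2$. It follows that $\Rt_s$, $P_s$
and $h_s$ are finite on $A$.

Put $\xi_s=b_s-\beta_s$. At finite $N$ it is orthogonal to all continuous
functions of finitely many $\beta_r$ with $r\le s$ and $b_r$ with $r<s$.
This property passes to the limit. The sequences $\xi_s$,
$\xi_{s-j}\xi_s$ (for $j\ge1$) and $\xi_s^2-(1-\beta_s^2)$ are then
bounded martingale differences, and their time averages vanish. By the
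ergodic theorem,
\be\label{mart}
\E[\xi_s\mid\cI]=0,\qquad
\E[\xi_r\xi_s\mid\cI]=\delta_{rs}\big(1-\E[\beta_0^2\mid\cI]\big).
\ee
In particular $\E[\beta_0\mid\cI]=0$ on $A$. The increments of $c$ are
finite on $A$. So if one $c_s$ were $+\infty$, all would be, and
$\beta_s\ge\Psi(1)>0$ for all $s$. This is impossible, and $-\infty$ is
excluded in the same way. This proves (a).

For (b) we use a martingale--coboundary decomposition in the spirit of
Gordin \cite{Gor}. By \eqref{record}, on $A$,
\[
\sum_{s=0}^{L-1}\xi_s=\sum_{s=0}^{L-1}b_s-(W_L-c_L)+(W_0-c_0).
\]
Under $\Prob(\,\cdot\mid A)$ the last two terms have a law independent of
$L$, and the bits are independent and fair. Hence
$L^{-1/2}\sum_{s=0}^{L-1}\xi_s$ converges in law to a standard Gaussian.
By \eqref{mart} its second moment is $1-\E[\beta_0^2\mid A]$ for every
$L$. Fatou's lemma forces $\beta_s=0$ on $A$. The assumptions on $\Psi$
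then give $c_s+h_s=0$. Thus $c_{s+1}=0$ for every $s$, and so $h_s=0$.
\end{proof}

\section{The thermodynamic limit}

\subsection{General considerations}

This section proves Theorem~\ref{main}. We average over the disorder and
flag the first visit to each state. By \eqref{apriori}, condition
\eqref{flags} holds, and $\max_{t\le T}|z_t|^2\le CN$ with high
probability. Suppose that the number of distinct states is not $o(N)$ in
probability. Then some local limit has $\Prob(f_0=1)>0$. We shall derive
a contradiction.

Let $\cF_t$ be generated by $U_s$, $\Rt^{\omega_s}$ and $k^{\omega_s}$
for $s<t$. It determines $u_t$, $\omega_t$ and $f_t$. Given $\cF_t$, the
disorder of the states not visited before time $t$ still has its original
law. Therefore, on $\{f_t=1\}$, the term $k^{\omega_t}\cdot y_t/\sqrt N$
in \eqref{price} is conditionally centred with variance $|y_t|^2/N$, and
$x_t$ has a bounded conditional density. In the limit,
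\be\label{fresh}
m_0\text{ is finite and }x_0\ne0\quad\text{almost surely on }\{f_0=1\}.
\ee

\subsection{The mean price}

To follow $m_t$ we must control the agents who are about to enter or
leave the market. Let $\theta_i(t)=\one(u_{i+}(t)>0)-\one(u_{i-}(t)>0)$.
We add to $Z_t$ the entries
\[
\gamma_t=\frac{\Gamma}{4N}\sum_{i,\sigma}\one(u_{i\sigma}(t)>0),\qquad
\vartheta_t=\frac{\theta(t)\cdot k^{\omega_t}}N,\qquad
\rho_t(a)=\frac1N\sum_{i,\sigma}
\one\Big(|u_{i\sigma}(t)|\le\frac a{\sqrt N}\Big),
\]
where $a=1,2,\dots$

\begin{lemma}\label{mean}
Almost surely on $A$, one has $\rho_s(a)=\vartheta_s=0$ for all $s$ and
$a$. Moreover, $\gamma_s=\gamma>0$ does not depend on $s$, all $m_s$ are
finite, and
\[
m_{s+1}-m_s=\gamma\,g(x_s).
\]
\end{lemma}

\begin{proof}
We begin with $\rho$ and use the Littlewood--Offord inequality
\cite{Erd}. It states that if at least $n$ coefficients of a sum of
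independent uniform signs have modulus at least $\epsilon$, then the sum
lies in a given interval of length $\ell$ with probability at most
$C(1+\ell/\epsilon)/\sqrt n$.

Fix $a,\epsilon,n,L$ and a bound $B$, and condition on $\cF_{t-L}$. There
are at most $2^L$ possible paths $\omega_{t-L},\dots,\omega_{t-1}$.
Consider one without repetitions, and let $J$ be the set of times whose
state has not occurred before $t-L$. The signs $k_i^{\omega_r}$ with
$r\in J$ are independent and uniform, and those with $r\notin J$ are
known. Let $G$ be the set of $\hat g\in[-B,B]^L$ such that
$|\hat g_r|\ge\epsilon$ for at least $n$ times $r\in J$. For
$\hat g\in G$ the event
\be\label{slab}
\Big|\sqrt N u_{i\sigma}(t-L)
+\Gamma\sum_r\hat g_r\,\delta_{\sigma,k_i^{\omega_r}}\Big|\le a+2
\ee
has probability at most $C_{a,\epsilon}/\sqrt n$. These events are
independent for different $i$. By Hoeffding's inequality, with high
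probability at most $3C_{a,\epsilon}N/\sqrt n$ pairs $(i,\sigma)$ satisfy
\eqref{slab}. This holds simultaneously for all the paths and for all
$\hat g$ in a fixed finite $1/(\Gamma L)$-net of $G$ in the maximum norm.

Suppose that the actual path has no repetitions and that the actual
payoffs $(g_r)$ lie in $G$. If $|u_{i\sigma}(t)|\le a/\sqrt N$, then
$u_{i\sigma}=O(N^{-1/2})$ throughout the window. The impact terms in
\eqref{update} then total $O(N^{-3/2})$, so $(i,\sigma)$ satisfies
\eqref{slab} at the nearest point of the net. Since $B$ is arbitrary, the
limit obeys $\rho_0(a)\le3C_{a,\epsilon}/\sqrt n$ on $A$ whenever $n$ of
the times $-L,\dots,-1$ have $f_s=1$ and $|g(x_s)|>\epsilon$. By
\eqref{fresh} and Poincar\'e recurrence, almost surely on $A$ there is a
rational $\epsilon>0$ for which infinitely many negative times have this
property. Hence $\rho_0(a)=0$ on $A$, and by stationarity all
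$\rho_s(a)$ vanish there.

Now take $a>2\Gamma|g_t|$ and $N\ge2\Gamma\eta$. Only the pairs counted
by $\rho_t(a)$ can change sign in round $t$, and they move by at most
$a/\sqrt N$. Together with $|z_t|_1\le CN$, this gives
\begin{gather}
|\gamma_{t+1}-\gamma_t|+|\theta(t+1)-\theta(t)|_1/N\le C\rho_t(a),
\label{slow}\\
\sum_{i,\sigma}\big|z_{i\sigma}(t+1)-z_{i\sigma}(t)
-\Gamma g_t\one(u_{i\sigma}(t)>0)\,v^{\omega_t}_{i\sigma}\big|
\le a\sqrt N\rho_t(a)+C.\label{step}
\end{gather}
Using $\delta_{\sigma,k}=(1+\sigma k)/2$ in \eqref{step}, we obtain
\be\label{mstep}
m_{t+1}-m_t=(\gamma_t+\Gamma\vartheta_t/4)\,g_t
+O\big(a\rho_t(a)+N^{-1/2}\big).
\ee

By \eqref{slow}, $\gamma_s$ is constant in $s$ on $A$. If the states
$\omega_t,\dots,\omega_{t+L-1}$ are distinct, the last bound in
\eqref{standard} gives
\[
\sum_{r=0}^{L-1}\big(\theta(t)\cdot k^{\omega_{t+r}}/N\big)^2\le1+o(1).
\]
With \eqref{slow} this yields $\sum_{s\ge0}\vartheta_s^2\le1$ on $A$. By
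stationarity $\vartheta_s=0$ there. Equation \eqref{mstep} now gives the
stated increments, and \eqref{fresh} shows that all $m_s$ are finite.
Finally, by the Cauchy--Schwarz inequality the number of positive
propensities is at least
\[
\frac{|z_t|_1^2}{|z_t|^2}\ge\frac{(2N\Rbar+2\sqrt Nm_t)^2}{CN}.
\]
Since $m_s$ is finite, $\gamma>0$.
\end{proof}

\subsection{The two records}

For the return record, Lemma~\ref{mean} gives $h_s=W_{s+1}-W_s$ on $A$,
with $W_s=\kappa m_s/\gamma$. By Proposition~\ref{local}(b),
$g(x_0)=0$ on $A$. This contradicts \eqref{fresh}.

For the price record, Proposition~\ref{local}(b) applies with
$W_s=\kappa P_s$ and gives $P_1=P_0$ on $A$. Let $\omega_t^\pm$ be the
two possible successors of $\omega_t$, and add
$Q_t^\pm=P_t(\omega_t^\pm)$ to $Z_t$. Write $n_i(t)\in\{0,1,2\}$ for the
number of positive propensities of agent $i$. From \eqref{slow} and
\eqref{step},
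\[
P_{t+1}-Q_t^{b_t}=g_t\Big[\gamma_t+\frac\Gamma4\Big(\vartheta_t
+\vartheta_{t+1}+\frac1N\sum_in_i(t)k_i^{\omega_t}k_i^{\omega_{t+1}}
\Big)\Big]+O\big(a\rho_t(a)+N^{-1/2}\big).
\]
At a first visit, $k^{\omega_t}$ is independent of $n(t)$ and of the
other rows of $\sK$. The last average is then $O(N^{-1/2})$ in
probability for each successor different from $\omega_t$. In the limit,
\[
P_1=Q_0^{b_0}+\gamma\,g(\Rt_0-P_0)\qquad\text{on }\{f_0=1\}.
\]
Given $f_t=1$, the variable $\Rt_t$ is Gaussian and independent of
$(\gamma_t,P_t,Q_t^+,Q_t^-)$. This remains true in the limit. Since
$\gamma>0$ and $g$ is strictly increasing, at most two values of $\Rt_0$
allow $P_1=P_0$. That event thus has probability zero on $\{f_0=1\}$,
which is again a contradiction.

So only $o(N)$ states are visited. For any $\epsilon$ we may therefore,
with high probability, take $F$ in Lemma~\ref{fit} to be the set of all
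visited states. Then $x^*(\omega_t)=0$ for every $t<T$, and
Lemma~\ref{descent} gives
\[
D^*(u_t)+c_\Gamma\sum_{s<t}x_sg_s\le D^*(u_0)+C\epsilon^2N+o(N),
\qquad t\le T.
\]
By \eqref{compare} and \eqref{apriori}, replacing $D^*$ by $D$ costs at
most $C\epsilon N$, with $C$ independent of $\epsilon$. As $\epsilon$ is
arbitrary, \eqref{mainbound} follows. The remaining assertions follow
from $D(u_0)=O(N)$ and $D(\zbar)=0$. This proves Theorem~\ref{main}.\qed

\section{Steady states}

\subsection{General considerations}

When $T\to\infty$ at fixed $N$, first visits have zero frequency and the
disorder is no longer fresh. We shall flag the visits to rare states
instead. Fix $\epsilon$, and let $\delta,K$ be given by Lemma~\ref{fit}.
In this subsection and the next we take an arbitrary sequence of initial
conditions, and of disorders that satisfy the high-probability statements
used. Expectations refer to the $U_t$ only. We choose horizons $T=T_N$
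such that $D(u_0)+N=o(T)$ and such that $\E\cE_T$ is within $1/N$ of its
upper limit in $T$. It is enough to bound $\limsup_N\E\cE_T$ by an
arbitrarily small constant that does not depend on the sequence.

\begin{proof}[Proof of Theorem~\ref{steady}(a)]
Let $F$ be the set of states visited more than $T/(\delta N)$ times, so
that $|F|\le\delta N$. Flag the visits to all other states. Condition
\eqref{flags} holds by \eqref{apriori}. Proposition~\ref{local}(b), with
$W_s=\kappa P_s$, gives $\beta_0=0$ on $A$. Since $\inf|\Psi|>0$, every
local limit has $\Prob(A)=0$. Thus the expected fraction of flagged
rounds tends to zero. By Lemma~\ref{descent},
\[
c_\Gamma\cE_T\le\frac{\Gamma K}T\sum_{t<T}f_t|g_t|
+\tfrac12\Gamma\eta\epsilon^2+o(1).
\]
The first term on the right has vanishing expectation, by the
Cauchy--Schwarz inequality. As $\epsilon$ is arbitrary, the result
follows.
\end{proof}

\subsection{Short sales and forgetting}

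For the return record we must again show that the mean price is finite at
flagged times. A bound on $\|\sK\|$ does not suffice, since $y_t$ changes
with time and is correlated with $\omega_t$. What helps is that there are
only exponentially many paths of histories. Put $\varrho=1-\nu/N$. Under
\eqref{linear},
\be\label{ylin}
m_{t+1}=\varrho\,(m_t+\Gamma g_t/2),\qquad
y_{t+1}=\varrho\,\Big(y_t+\frac{\Gamma g_t}{2\sqrt N}k^{\omega_t}\Big).
\ee

\begin{lemma}\label{cross}
Fix $\tau,B>0$ and let $L=\lfloor\tau N\rfloor$. With high probability
the following holds for every path of histories
$\omega_0,\dots,\omega_{L-1}$, every $y_0\in\RR^N$ and every
$g\in\RR^L$. If $y_t$ is defined by \eqref{ylin}, and $J$ is the set of
times whose state occurs at most $B$ times in the path, then
\[
\frac1N\sum_{t\in J}(k^{\omega_t}\cdot y_t)^2
\le C\Big(\max_{t<L}|y_t|^2+|g|^2\Big).
\]
\end{lemma}

\begin{proof}
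There are at most $2^{M+L}$ paths. It therefore suffices to treat one
path, with failure probability $e^{-C'N}$ for an arbitrarily large $C'$.
Call the states $\omega_t$, $t\in J$, rare. Split $y_t=y_t'+y_t''$, where
\[
y_t''=\frac\Gamma{2\sqrt N}\sum_{s\in J,\,s<t}\varrho^{t-s}g_sk^{\omega_s}.
\]
For $a\in\RR^J$ put $\hat a_\omega=\sum_{t\in J:\,\omega_t=\omega}|a_t|$,
so that $|\hat a|\le\sqrt B|a|$. By \eqref{standard},
$|y_t''|\le C|g|$. We shall use two facts about nets. The norm of a
bilinear form is at most twice its maximum modulus over $1/4$-nets of the
two unit spheres. In a normed space of dimension $d$, such a net needs at
most $9^d$ points.

Consider $y'$ first, and condition on the rows of $\sK$ which are not
rare. As $(y_0,g)$ varies, the sequences $(y_t')_{t<L}$ form a linear
space of dimension at most $N+L$, which does not depend on the rare rows.
Give it the norm $\max_t|y_t'|$. For unit vectors $a$ and $y'$, the sum
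$N^{-1/2}\sum_{t\in J}a_tk^{\omega_t}\cdot y_t'$ is a linear form in
independent signs. Its squared coefficients add up to at most
$|\hat a|^2/N\le B/N$. Its modulus thus exceeds $r\sqrt B$ with
probability at most $2e^{-Nr^2/2}$. For a large constant $r$, a union
bound over the nets gives
$N^{-1}\sum_J(k^{\omega_t}\cdot y_t')^2\le C\max_t|y_t'|^2$.

Now consider $y''$. For unit vectors $a,g\in\RR^J$,
\[
\frac1{\sqrt N}\sum_{t\in J}a_tk^{\omega_t}\cdot y_t''
=\frac\Gamma{2N}\sum_i\sum_{\omega,\omega'}
S_{\omega\omega'}k_i^\omega k_i^{\omega'},
\]
where $S$ does not depend on $\sK$ and
$|S_{\omega\omega'}|\le\hat a_\omega\hat g_{\omega'}$. The
Hanson--Wright inequality \cite{Ver} states that, for a vector $\xi$ of
independent uniform signs and any matrix $X$,
\[
\Prob(|\xi^TX\xi-\tr X|>r)\le
2\exp\big[-c\min\{r^2/\|X\|_{\rm HS}^2,\ r/\|X\|\}\big].
\]
We apply it to the block diagonal matrix $X$ with $N$ blocks $S/N$. It
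has $|\tr X|\le B$, $\|X\|_{\rm HS}^2\le B^2/N$ and $\|X\|\le B/N$. For a
large constant $r$, a union bound over the nets gives
$N^{-1}\sum_J(k^{\omega_t}\cdot y_t'')^2\le C|g|^2$. The two estimates,
together with $|y_t'|\le|y_t|+C|g|$, prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{steady}(b)]
Put $V_t=|u_t-z^*|^2/2$. Expanding the square for the trading step, and
using convexity for the forgetting step, we find
\be\label{lindescent}
V_{t+1}\le\varrho\,\big[V_t-2c_\Gamma x_tg_t+\Gamma g_tx^*(\omega_t)\big]
+\nu\epsilon^2,
\ee
where the bracket is non-negative. With $F=\emptyset$ and
$\epsilon=\Rbar/2$ this gives $V_{t+1}\le\varrho V_t+C$. After a
deterministic initial period, which we discard, we thus have
$|u_t-\zbar|^2\le CN$ at all times. The same choice shows that
$\sum x_tg_t\le C(N+L)$ over any later window of length $L$.

Fix $\tau$ and cut time into windows of length
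$L=\lfloor\tau N\rfloor$. We may assume that $T$ is a multiple of $L$. In
each window, flag the visits to states which occur there at most
$B=\tau/\delta$ times. Then \eqref{flags} holds. By Lemma~\ref{cross},
the time average of $f_t(k^{\omega_t}\cdot y_t)^2/N$ is bounded. So, by
\eqref{price}, $m_0$ is finite on $\{f_0=1\}$ in every local limit. Since
$|m_t|\le C\sqrt N$, equation \eqref{ylin} becomes
$m_{s+1}-m_s=\Gamma g(x_s)/2$ in the limit.
Proposition~\ref{local}(b), with $W_s=2\kappa m_s/\Gamma$, gives
$f_0g(x_0)=0$ almost surely. As the time average of $g_t^2$ is bounded,
\be\label{quiet}
\frac1T\,\E\sum_{t<T}f_t|g_t|\to0.
\ee

Each window has at most $\delta N$ unflagged states. Take them as $F$,
and sum \eqref{lindescent} over that window with $\varrho$ replaced by
one. Averaging over the windows gives
\[
2c_\Gamma\cE_T\le\frac C\tau+\nu\epsilon^2
+\frac{\Gamma K}T\sum_{t<T}f_t|g_t|,
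\]
with $C$ independent of $\tau$ and $\epsilon$. By \eqref{quiet} the last
term vanishes in expectation. Since $\tau$ and $\epsilon$ are arbitrary,
the result follows.
\end{proof}

\subsection{Comparison with exogenous states}

\begin{proof}[Proof of Theorem~\ref{lower}]
We claim that for some $\epsilon>0$, with high probability, every vector
of investments misprices more than $\epsilon\Omega$ states by more than
$\epsilon$. By \eqref{price}, the price vectors lie in a space of
dimension at most $N+1$ which is independent of $\Rt$. Fix a set $S$ of
at least $(1-\epsilon)\Omega$ states. The squared distance from $\Rt_S$
to the restriction of that space is $\lambda^2$ times a chi-squared
variable with at least $|S|-N-1$ degrees of freedom. As $\alpha>1$, it
exceeds $\epsilon^2\Omega$ except with probability $e^{-cN}$, uniformly
for small $\epsilon$. There are at most $e^{cN/2}$ sets $S$ if $\epsilon$
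is small, and the claim follows. It proves (a), with
$c=\epsilon^2g(\epsilon)$.

For (b), fix the disorder and put $a=T^{-1}\sum_{t<T}\E|g_t|$. Draw $t$
uniformly from $\{0,\dots,T-M-1\}$. We need to bound the bias of the $M$
bits which follow. Let
\[
\psi=\sup_{x\ne0}\Psi(x)/x .
\]
If $\psi\le1$, as for the first two examples of section 2, then
$|\beta_t|+|c_{t+1}|=|c_t+h_t|$, and so
$\sum_t|\beta_t|\le\kappa\sum_t|g_t|$. The bits
$b_t,\dots,b_{t+M-1}$ then agree with the fair bits $\sgn(-U_s)$ except
with probability $CMa$. Hence, with probability at least $\epsilon-CMa$,
the prices $P_t(\cdot)$ misprice $\omega_{t+M}$ by more than $\epsilon$.
In both settings, apart from the discarded initial period,
\[
|P_{t+M}(\omega)-P_t(\omega)|\le|u_{t+M}-u_t|
\le\Gamma\sum_{s=t}^{t+M-1}|g_s|+CM/\sqrt N .
\]
Markov's inequality now gives
$\Prob(|x_{t+M}|>\epsilon/2)\ge\epsilon-CMa$. If $CMa\le\epsilon/2$, it
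follows that $a\ge\epsilon g(\epsilon/2)/4$, which is impossible for
large $M$. Thus $a\ge c/M$, and $\E\cE_T\ge a^2\ge c/M^2$.
\end{proof}

\noindent\textbf{Restriction.} The proof of Theorem~\ref{lower}(b) uses
$|\Psi(x)|\le|x|$. That part of the theorem, and the logarithmic lower
bound mentioned in the abstract, are claimed only under this additional
hypothesis, which the noisy sign record and the linear-payoff record both
satisfy. Theorems~\ref{main}, \ref{steady} and \ref{lower}(a) do not need
it.

\section{Concluding remarks}

In the market with asymmetric information, the inefficient phase depends
on the assumption that states are drawn from outside. For $\Gamma<2$, any
unbiased record of excess returns or price changes removes it in the
thermodynamic limit. The aggregation of information in the sense of
\cite{Berg} has not improved: for $\alpha>1$ no investments can price all
states correctly. Instead, the market stays among the states which it has
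learned to price. The reduction of the effective $\alpha$ described for
the MG in \cite{CM} is here carried all the way to zero, on the time
scale of Theorem~\ref{main}. For return records with $|\Psi(x)|\le|x|$
and $\alpha>1$, the residual mispricing is at least of order
$(\log N)^{-2}$, so small simulations may well suggest that the phase
survives.

Three questions are left open. We have not treated linear payoffs
together with the plain sign record without carry. In that case the mean
of a bit is not proportional to the payoff, and
Proposition~\ref{local}(b) does not apply. With the long-time limit taken
first, our result for return records requires short sales and forgetting.
Finally, the ergodic argument gives no upper bound on the rate at which
the mispricing vanishes.

\end{document}
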